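# An Exact Consistency Criterion for Regular Trust Rules in Bayesian Data Fusion with Mobile Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Weighted Exponential Product (WEP) rule is uniformly consistent when its weights come from a periodically connected topology. It has been suggested that sensors could also reduce their trust in neighbors that disagree with the rest. We determine how far this can go for regular trust rules, which are continuous and insensitive to grid refinement and to negligible cells. We require consistency for every identifiable finite model with common support, every periodically connected network, and every feedback motion of the sensors. This holds if and only if the relative entropy of the chosen weights from the nominal weights never exceeds minus the logarithm of the WEP normalizer. Necessity follows from a lower bound for all continuous, stable, grid-invariant fusion rules. If such a rule falls below the weighted harmonic mean of its inputs even once, then some network of correctly modeled mobile sensors rejects the true parameter exponentially fast, with probability arbitrarily close to one. For example, dividing trust by $1+\beta d$, where $d$ is the total variation distance from the local average, is consistent in this sense exactly when $\beta\le2$.**

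***Index Terms*— Bayesian Consistency, Distributed Data Fusion, Adaptive Trust, Mobile Sensors**

## I. Introduction

Sensors in an ad hoc network cannot easily tell which information they already share. The WEP rule avoids counting that information twice by taking a weighted geometric mean of their estimates. Li, Zhou and Zhang [1] take the weights from the Perron matrix of the communication graph and give conditions under which every mobile sensor learns the true parameter. They also suggest rejecting faulty sensors by lowering the trust placed in those that disagree with the others. Their analysis, however, treats the weights as independent of the measurements. Weights based on disagreement lack this property, as do information-theoretic weights such as those of [2].

The closest general results come from non-Bayesian social learning. Linear and geometric pooling with prescribed weights are well understood [3]–[5]. Molavi, Tahbaz-Salehi and Jadbabaie [6] prove learning for homogeneous rules with logarithmic curvature in $[-1,1]$, and show that certain rules outside their conditions can mislearn. Oukaci, Rodríguez Farrés and Cerquides [7] extend the sufficient condition to heterogeneous, time-varying rules. These theorems assume a fixed observation model and a *separable* rule, one that processes each hypothesis by itself before normalizing. A trust weight computed from the distance between two distributions is not separable. Guarantees under adaptive sensing appear in [8], for a team that shares one exact posterior.

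This paper gives a necessary and sufficient condition without assuming separability. It concerns the regular rules defined in Section III, and consistency over all network sizes, finite parameter spaces and feedback motions. The main result is a lower bound: a regular fusion rule must never assign a hypothesis less than the weighted harmonic mean of its input probabilities. For regular WEP trust rules, we show that this requirement is equivalent to an entropy budget on the weights, and that the budget is also sufficient. Each sensor can check the budget locally.

The difficulty in the lower bound is that a rule may misbehave only while the estimates are spread out, whereas repeated Bayesian updates tend to concentrate them. A single violation might therefore be harmless. We use the mobility allowed in [1] to keep the estimate spread over the wrong hypotheses, so that the same violation recurs forever.

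Several tools are borrowed. Comparison with the harmonic mean through reciprocal beliefs is used for sufficiency in [6], [7], and is related to the averaging of e-values [9]. The interpretation of the WEP normalizer as disagreement appears in [10]. Our sufficiency proof first establishes convergence of the predicted measurement distributions, as in [1], [3].

## II. Background on Bayesian Data Fusion

There are $N$ sensors, a finite workspace $\mathcal X$, and an unknown parameter $\theta^*$ in a finite set $\Theta$. We call the elements of $\Theta$ *cells*. Let $\mathcal P(\Theta)$ be the set of strictly positive distributions on $\Theta$. We write $D(\cdot\|\cdot)$ for relative entropy and $\|p-q\|_{TV}=\frac12\sum|p-q|$. Logarithms are natural.

### A. Measurement Model

At time $k\ge1$, sensor $i$ is at $x_k^i$ and obtains a reading $z_k^i$ from a countable set. Let $\mathcal F_k$ be generated by all readings up to time $k$. The locations $x_k^i$ may be arbitrary $\mathcal F_{k-1}$-measurable functions. Write $\mathbb P_\theta$ for the law of the process when $\theta$ is true, and put $\mathbb P_*=\mathbb P_{\theta^*}$.

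**Assumption II.1.** *Under $\mathbb P_\theta$ and given $\mathcal F_{k-1}$, the readings $z_k^1,\dots,z_k^N$ are independent with laws $p^i(\cdot|\theta,x_k^i)$. The support of $p^i(\cdot|\theta,x)$ does not depend on $\theta$.*

The Poisson plume model of [1] has these properties.

### B. Distributed Bayesian Data Fusion

Sensor $i$ starts from a deterministic prior $\pi_0^i\in\mathcal P(\Theta)$. At time $k$ it forms an $\mathcal F_{k-1}$-measurable fused estimate $\hat\pi_k^i\in\mathcal P(\Theta)$ and updates it:

$$
\pi_k^i(\theta)=\frac{\hat\pi_k^i(\theta)\,p^i(z_k^i|\theta,x_k^i)}{q_k^i(z_k^i)},\qquad
q_k^i(z)=\sum_{\theta}\hat\pi_k^i(\theta)\,p^i(z|\theta,x_k^i). \tag{1}
$$

The WEP of $\rho_1,\dots,\rho_J\in\mathcal P(\Theta)$ with a probability vector $\omega$ is

$$
r_\omega(\theta)=e^{C(\omega)}\prod_j\rho_j(\theta)^{\omega_j},\qquad
C(\omega)=-\log\sum_\theta\prod_j\rho_j(\theta)^{\omega_j}. \tag{2}
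$$

Taking logarithms in (2) and averaging under $r_\omega$ gives

$$
C(\omega)=\sum_j\omega_jD(r_\omega\|\rho_j). \tag{3}
$$

Thus $C(\omega)$ measures the disagreement among the trusted estimates.

## III. Problem Formulation

**Nominal Trust:** The topology supplies deterministic row-stochastic matrices $P_k$, such as the Perron matrices of [1].

**Definition III.1** (Admissible System)**.** *A choice of sensors, priors, true parameter, motion and matrices is **admissible** if Assumption II.1 and the following conditions hold.*

(i) *Each $P_k$ has a positive diagonal, and all nonzero entries are at least some $\alpha_0>0$. For some $T$, the union of the graphs of any $T$ consecutive matrices is strongly connected.*

(ii) *$\mathbb P_*$-almost surely, for each $\theta\ne\theta^*$ there are infinitely many $k$ at which $p^i(\cdot|\theta,x_k^i)\ne p^i(\cdot|\theta^*,x_k^i)$ for some $i$.*

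Condition (ii) is weaker than the linear independence condition of [1, Theorem V.2], applied to the sensor–location pairs that are used infinitely often.

**Fusion Rules:** A *profile* is a probability measure $\nu=\sum_{j=1}^Jv_j\delta_{\rho_j}$, with nominal weights $v_j>0$ and distinct estimates $\rho_j\in\mathcal P(\Theta)$. Sensor $i$ receives the profile

$$
\nu_k^i=\sum_jP_k[i,j]\,\delta_{\pi_{k-1}^j},
$$

in which equal estimates are combined. A *fusion rule* $F$ maps each profile, on each finite set $\Theta$, to an element of $\mathcal P(\Theta)$. The sensors use $\hat\pi_k^i=F(\nu_k^i)$.

**Definition III.2** (Regular Fusion Rule)**.** *A fusion rule is **regular** if it has the following properties.*

(R1) *Continuity. For fixed $\Theta$ and $J$, it is continuous in $(v,\rho_1,\dots,\rho_J)$.*

(R2) *Stability. There is a constant $\kappa\ge1$ such that, if $\pi\in\mathcal P(\Theta)$ and $\pi/L\le\rho_j\le L\pi$ for all $j$, then $\pi/L^\kappa\le F(\nu)\le L^\kappa\pi$.*

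(R3) *Grid invariance. Let $x:\Theta\to\Theta_0$ be onto, and let $s:\Theta\to(0,1]$ sum to one on each fiber of $x$. Put $\rho^s(\theta)=\rho(x(\theta))s(\theta)$ for $\rho\in\mathcal P(\Theta_0)$. Then $F(\sum_jv_j\delta_{\rho_j^s})=F(\sum_jv_j\delta_{\rho_j})^s$.*

Property (R3) says that splitting cells in proportions on which all sensors agree splits the output in the same proportions. With $L=1$, (R2) gives $F(\delta_\pi)=\pi$.

**Definition III.3** (Regular Trust Rule)**.** *A **trust rule** assigns a probability vector $\omega(\nu)$ to the estimates in each profile and outputs $r_{\omega(\nu)}$. It is **regular** if $\omega$ is continuous as in (R1), is unchanged by the splitting in (R3), and ignores negligible cells in the following sense. Fix $y_1,\dots,y_J>0$, add to each $\rho_j$ a new cell of probability $\eta y_j$, and multiply its other probabilities by $1-\eta y_j$. Then the weights tend to $\omega(\nu)$ as $\eta\downarrow0$.*

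A regular trust rule is a regular fusion rule with $\kappa=2$. Examples include weights that depend continuously on $v$ and on total variation, Hellinger or relative entropy disparities among the inputs and their average.

**Uniform Consistency:** As in [1], the estimators are *uniformly consistent* if $\pi_k^i(\theta^*)\to1$ for all $i$, $\mathbb P_*$-almost surely. We call a rule *universally consistent* if this holds in every admissible system.

**Problem 1.** *Determine which regular trust rules are universally consistent, and what universal consistency requires of an arbitrary regular fusion rule.*

## IV. The Harmonic Floor and the Trust Budget

### A. Two Local Conditions

Define the weighted harmonic mean, without normalization, by

$$
H(\nu)(\theta)=\Big(\sum_j\frac{v_j}{\rho_j(\theta)}\Big)^{-1}.
$$

The *harmonic floor* and the *trust budget* are, respectively,

$$
F(\nu)(\theta)\ge H(\nu)(\theta)\quad\text{for all }\theta, \tag{4}
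$$

$$
D(\omega\|v)\le C(\omega). \tag{5}
$$

**Lemma IV.1.** *If $\omega$ satisfies (5), then $r_\omega\ge H(\nu)$. A regular trust rule that violates (5) at some profile violates (4) at some profile.*

*Proof.* Apply the weighted arithmetic–geometric mean inequality over the indices with $\omega_j>0$:

$$
\frac1{r_\omega(\theta)}
=e^{D(\omega\|v)-C(\omega)}\prod_j\Big(\frac{v_j}{\omega_j\rho_j(\theta)}\Big)^{\omega_j}
\le e^{D(\omega\|v)-C(\omega)}\sum_j\frac{v_j}{\rho_j(\theta)}.
$$

This proves the first claim.

If (5) fails, choose a positive probability vector $w$ close enough to $\omega$ that $\sum_j\omega_j\log(w_j/v_j)>C(\omega)$. Add a cell as in Definition III.3, with $y_j=v_j/w_j$. Its harmonic mean is exactly $\eta$. Its fused probability divided by $\eta$ tends to

$$
\exp\Big(C(\omega)-\sum_j\omega_j\log\frac{w_j}{v_j}\Big)<1.\qquad\square
$$

The next lemma turns any violation of the floor into an experiment in which typical readings lower the fused probability of the truth.

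**Lemma IV.2.** *Suppose a regular fusion rule violates (4) at a profile $\nu=\sum_jv_j\delta_{\rho_j}$ on $\Theta_0$ and a cell $a\in\Theta_0$. Then there exist $b\in\mathcal P(\Theta_0)$, a positive likelihood $Q(j|c)$ on $\{1,\dots,J\}$ with $Q(\cdot|a)=v$, a function $g:\Theta_0\to\mathbb R$ with $\gamma:=-g(a)>0$, and $\zeta>0$ with the following property.*

*Let $\Theta$ be finite, $\mu\in\mathcal P(\Theta)$, $x:\Theta\to\Theta_0$, and let $w$ be a probability vector. Suppose*

$$
|\mu(x^{-1}(c))-b(c)|\le\zeta\ \text{ for all }c,\qquad |w_j-v_j|\le\zeta\ \text{ for all }j.
$$

*Let $\mu^{(j)}$ be the posterior of $\mu$ under the likelihood $Q(j|x(\theta))$, and put $\mu'=F(\sum_jw_j\delta_{\mu^{(j)}})$. Then*

$$
\Big|\log\frac{\mu'(\theta)}{\mu(\theta)}-g(x(\theta))\Big|\le\frac\gamma{10}\quad\text{for all }\theta. \tag{6}
$$

*Proof.* Put

$$
h=H(\nu)(a),\qquad t_j=\frac{hv_j}{\rho_j(a)},\qquad b=\sum_jt_j\rho_j,\qquad Q(j|c)=\frac{t_j\rho_j(c)}{b(c)}.
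$$

Then $\sum_jt_j=1$, $b(a)=h$ and $Q(j|a)=v_j$. The posterior of $b$ after reading $j$ is $\rho_j$. Set $g(c)=\log(F(\nu)(c)/b(c))$. The violation says that $g(a)<0$.

For $b'$ near $b$, let $\rho_j'$ be the posterior of $b'$ after reading $j$. These posteriors remain distinct. By (R1),

$$
G_c(w,b')=\log\frac{F(\sum_jw_j\delta_{\rho_j'})(c)}{b'(c)}
$$

is continuous at $(v,b)$, where it equals $g(c)$. Choose $\zeta$ smaller than every entry of $v$ and $b$, and so small that $|G_c-g(c)|\le\gamma/10$ whenever all coordinates are within $\zeta$ of $(v,b)$.

Now take $b'(c)=\mu(x^{-1}(c))$ and $s(\theta)=\mu(\theta)/b'(x(\theta))$. Then $\mu^{(j)}=(\rho_j')^s$. By (R3), $\log(\mu'(\theta)/\mu(\theta))=G_{x(\theta)}(w,b')$. □

### B. A Motion That Repeats a Violation

Fix the objects of Lemma IV.2. Let $\Theta=\{0,1,\dots,M\}$ and $\theta^*=0$. Take $N$ identical sensors with uniform priors and $P_k=\mathbf1\mathbf1^\top/N$. This is the Perron matrix of the complete graph with step size $1/N$. All sensors then form the same fused estimate $\mu_k=\hat\pi_k^i$, and $\mu_1$ is uniform.

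The workspace has three kinds of locations.

(i) **Sorting locations.** There is one for each map $x:\Theta\to\Theta_0$ with $x(0)=a$. Its likelihood is $p(j|\theta,x)=Q(j|x(\theta))$.

(ii) **Leveling locations.** There is one for each $W\subseteq\{1,\dots,M\}$. Its reading is binary, and equals $0$ with probability $(1-\xi)/e$ if $\theta\in W$ and $1-\xi$ otherwise. Here $0<\xi\le1/e$.

(iii) **A survey location.** Its reading lies in $\Theta$ and has likelihood $p(z|\theta)=(1+\mathbb 1\{z=\theta\})/(M+2)$.

Define the spread over the wrong cells, and a reference level, by

$$
S(\mu)=\log\frac{\max_{\theta\ge1}\mu(\theta)}{\min_{\theta\ge1}\mu(\theta)},\qquad S_0=1+\max g-\min g.
$$

The constants $M,N,\xi$ and a period $n_0$ are chosen in Section V.

> **Algorithm 1:** Location of all sensors at time $k$
>
> 1. If $n_0$ divides $k$, use the survey location.
> 2. Otherwise, if $S(\mu_k)>S_0+1$, use the leveling location
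> $$W=\Big\{\theta\ge1:\ \mu_k(\theta)>e^{S(\mu_k)/2}\min_{\theta'\ge1}\mu_k(\theta')\Big\}.$$
> 3. Otherwise, use the following sorting location. Divide $[0,1)$ into consecutive half-open intervals of lengths $b(c)$, in nondecreasing order of $g(c)$. List the cells $1,\dots,M$ in nonincreasing order of $\mu_k$. Let $x(\theta)$ be the label of the interval that contains the total mass of the cells listed before $\theta$. Set $x(0)=a$.

The sorting map gives smaller multipliers to heavier wrong cells:

$$
\mu_k(\theta)>\mu_k(\theta')\ \Longrightarrow\ g(x(\theta))\le g(x(\theta'))\qquad(\theta,\theta'\ge1). \tag{7}
$$

It also satisfies

$$
|\mu_k(x^{-1}(c))-b(c)|\le2\max_\theta\mu_k(\theta). \tag{8}
$$

Indeed, if cell $0$ were listed last and labeled like the others, the error would be at most the largest cell mass. Relabeling cell $0$ adds at most that amount again.

*Remark 1.* In [1], a sensor moves before its next fusion step. To match this order, insert an uninformative reading between consecutive steps of Algorithm 1. Each sensor then holds $\mu_k$ when it chooses its location, and the extra fusion step leaves $\mu_k$ unchanged.

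## V. Convergence Analysis

We first prove the lower bound.

**Theorem V.1** (Failure Below the Floor)**.** *Let $F$ be a regular fusion rule that violates (4) at some profile. There are a finite set $\Theta$ and a constant $\gamma_1>0$ such that, for every $\varepsilon>0$, some admissible system on $\Theta$ satisfies*

$$
\mathbb P_*\Big(\hat\pi_{k+1}^i(\theta^*)\le\frac{e^{-\gamma_1k/2}}{|\Theta|}\ \text{ for all }i\text{ and all }k\ge0\Big)\ge1-\varepsilon.
$$

*On this event, $\pi_k^i(\theta^*)$ also tends to zero exponentially. The system has identical sensors, uniform priors, a complete graph, and strictly positive likelihoods on finite alphabets. Its sensors periodically visit a location with linearly independent likelihoods.*

In particular, the system meets all three cooperative consistency conditions of [1].

*Proof.* Use Algorithm 1, with $\gamma_1=\min(1,\gamma/2)$ and integers

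$$
M\ge\frac{2e^{S_0+1}}\zeta,\qquad n_0\ge\frac{4(\gamma_1+5\kappa\log2)}{\gamma_1}.
$$

The survey likelihood matrix $(I+\mathbf1\mathbf1^\top)/(M+2)$ is invertible, so the system is admissible. Define

$$
V_k=\log\big((M+1)\mu_k(0)\big)+2\big(S(\mu_k)-S_0\big)_+.
$$

Then $V_1=0$. We show that, with high probability, $V_{k+1}\le-\gamma_1k/2$ for all $k$.

**(Step 1).** We bound the effect of arbitrary readings. Suppose all likelihood ratios at the current location are at most $L$. Every posterior is then within a factor $L$ of $\mu_k$. By (R2), $|\log(\mu_{k+1}/\mu_k)|\le\kappa\log L$ in every cell. Hence

$$
V_{k+1}-V_k\le5\kappa\log L. \tag{9}
$$

We may take $L=2$ for a survey, $L=1/\xi$ for leveling, and $L=L_Q:=1/\min_{j,c}Q(j|c)$ for sorting.

**(Step 2).** Call a leveling step *typical* if every sensor reads $0$. The posteriors then coincide, so

$$
\mu_{k+1}(\theta)\propto\mu_k(\theta)e^{-\mathbb 1\{\theta\in W\}}.
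$$

Thus $\log\mu_k(0)$ increases by at most $1$.

Write $S=S(\mu_k)>S_0+1\ge2$. Up to a common shift, the log-probabilities of the wrong cells lie in $[0,S]$. Those above $S/2$ are lowered by $1$, so afterwards all lie in $[0,S-1]$. Therefore $V_{k+1}-V_k\le1-2\le-\gamma_1$.

**(Step 3).** Call a sorting step *typical* if the empirical frequencies $w$ of its $N$ readings satisfy $\max_j|w_j-v_j|\le\zeta$. Suppose also that $V_k\le0$. Then $\mu_k(0)\le1/(M+1)$. Since $S(\mu_k)\le S_0+1$, every wrong cell has mass at most $e^{S_0+1}/M$. By (8), Lemma IV.2 applies.

By (6), $\log\mu_k(0)$ decreases by at least $9\gamma/10$. For wrong cells $\theta,\theta'$,

$$
\log\frac{\mu_{k+1}(\theta)}{\mu_{k+1}(\theta')}
\le\log\frac{\mu_k(\theta)}{\mu_k(\theta')}+g(x(\theta))-g(x(\theta'))+\frac\gamma5.
$$

If $\mu_k(\theta)>\mu_k(\theta')$, then (7) bounds the right side by $S(\mu_k)+\gamma/5$. Otherwise it is at most $S_0+\gamma/5$. Hence $(S-S_0)_+$ increases by at most $\gamma/5$, and

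$$
V_{k+1}-V_k\le-\frac{9\gamma}{10}+\frac{2\gamma}5\le-\gamma_1.
$$

**(Step 4).** We control the atypical steps. Under $\mathbb P_*$, a reading has law $v$ at every sorting location. It equals $1$ with probability $\xi$ at every leveling location. We may therefore draw in advance, independently for each $k$, the $N$ readings for each kind of location, and use those that the algorithm calls for. Put

$$
\begin{aligned}
Y_k={}&(\gamma_1+5\kappa\log L_Q)\,\mathbb 1\{\text{the sorting draw at }k\text{ is atypical}\}\\
&+(\gamma_1+5\kappa\log(1/\xi))\,\mathbb 1\{\text{the leveling draw at }k\text{ is atypical}\}.
\end{aligned}
$$

These variables are nonnegative and i.i.d. Hoeffding's inequality and a union bound give

$$
\mathbb E_*Y_1\le2Je^{-2N\zeta^2}(\gamma_1+5\kappa\log L_Q)+N\xi\big(\gamma_1+5\kappa\log(1/\xi)\big).
$$

Choose $N$ large, and then $\xi$ small, so that $\mathbb E_*Y_1\le\varepsilon\gamma_1/4$. Sample means form a reverse martingale. By Doob's maximal inequality, with probability at least $1-\varepsilon$ we have $\sum_{t\le k}Y_t\le\gamma_1k/4$ for every $k$.

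On this event, suppose $V_1,\dots,V_k\le0$. Steps 1–3 give

$$
V_{k+1}\le-\gamma_1k+\sum_{t\le k}Y_t+\frac k{n_0}(\gamma_1+5\kappa\log2)\le-\frac{\gamma_1k}2.
$$

By induction this holds for every $k$, which proves the stated bound. Finally, $\pi_k^i(0)/\mu_k(0)\le\max(2,L_Q,1/\xi)$. □

The matching positive result needs no regularity and allows fusion to depend on the whole history.

**Theorem V.2** (Consistency Above the Floor)**.** *In an admissible system, suppose $\hat\pi_k^i\ge H(\nu_k^i)$ for all $i$, $k$ and histories. The estimators are uniformly consistent in each of the following cases.*

(a) *At each time, all sensors form the same fused estimate.*

(b) *For some $\lambda>0$, $\hat\pi_k^i\ge\lambda\pi_{k-1}^j$ whenever $P_k[i,j]>0$.*

(c) *Each $\hat\pi_k^i$ is a WEP of the estimates in $\nu_k^i$, with weights satisfying (5).*

*Proof.* Put $B=NT$ and $\underline\phi=\alpha_0^B$. Because the diagonals are positive, the set of nodes reached from a given node never shrinks. It grows in each period until it contains every node. Hence every product of $B$ consecutive matrices has all entries at least $\underline\phi$.

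There are probability vectors $\phi_k$ with $\phi_{k-1}^\top=\phi_k^\top P_k$, known as an absolute probability sequence. To obtain one, take a diagonal subsequential limit of $N^{-1}\mathbf1^\top P_n\cdots P_{k+1}$ as $n\to\infty$. The product bound gives $\phi_k^i\ge\underline\phi$.

**(Step 1).** We bound the prediction errors under every $\mathbb P_\theta$. Define

$$
U_k(\theta)=\sum_i\frac{\phi_k^i}{\pi_k^i(\theta)},\qquad
R_k^i(\theta)=\frac{\hat\pi_k^i(\theta)}{\pi_k^i(\theta)},\qquad
d_k^i(\theta)=\|q_k^i-p^i(\cdot|\theta,x_k^i)\|_{TV}.
$$

We suppress $\theta$ in this step. By (1), under $\mathbb P_\theta$ and given $\mathcal F_{k-1}$, the $R_k^i$ are independent with mean one. Moreover, $(1-R_k^i)_+$ has conditional mean $d_k^i$.

Write $U_k=\sum_ia_iR_k^i$, where $a_i=\phi_k^i/\hat\pi_k^i(\theta)\ge\underline\phi$. The floor gives

$$
\sum_ia_i\le\sum_{i,j}\frac{\phi_k^iP_k[i,j]}{\pi_{k-1}^j(\theta)}=U_{k-1}.
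$$

Thus $U_k$ is a nonnegative $\mathbb P_\theta$-supermartingale.

Let $\psi(y)=e^y-1-y\ge0$. For each $y$, the function $\psi(ay)$ is nondecreasing in $a\ge0$. Conditional independence yields

$$
\mathbb E_\theta[e^{-U_k}|\mathcal F_{k-1}]
\ge e^{-U_{k-1}}\Big(1+\sum_i\mathbb E_\theta\big[\psi(\underline\phi(1-R_k^i))\,\big|\,\mathcal F_{k-1}\big]\Big).
$$

Summing over $k>n$ and using $0\le e^{-U_k}\le1$, we obtain

$$
\mathbb E_\theta\Big[\sum_{k>n}e^{-U_{k-1}}\sum_i\psi(\underline\phi(1-R_k^i))\,\Big|\,\mathcal F_n\Big]\le1. \tag{10}
$$

Since $\psi(y)\ge y_+^2/2$, Jensen's inequality also gives

$$
\mathbb E_\theta\Big[\sum_{k>n}e^{-U_{k-1}}\sum_i(d_k^i)^2\,\Big|\,\mathcal F_n\Big]\le\frac2{\underline\phi^2}. \tag{11}
$$

Under $\mathbb P_*$, the supermartingale $U_k(\theta^*)$ has a finite limit. Therefore (10) and (11) imply

$$
R_k^i(\theta^*)\to1,\qquad d_k^i(\theta^*)\to0\qquad\mathbb P_*\text{-a.s.} \tag{12}
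$$

**(Step 2).** Fix $\theta\ne\theta^*$. We prove that

$$
\min_i\pi_n^i(\theta)\to0\qquad\mathbb P_*\text{-a.s.} \tag{13}
$$

Call a pair $(i,x)$ *informative* if its measurement laws under $\theta$ and $\theta^*$ differ. Call a time informative if such a pair is used then. Let $2\eta>0$ be the smallest total variation distance between the two laws over the finitely many informative pairs.

Let $A_n$ be the event that $d_k^i(\theta^*)\ge\eta$ for some $i$ and some $k>n$. These events decrease to a null set by (12). Hence $\mathbb P_*(A_n|\mathcal F_n)$ is a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely.

Fix an integer $u$ and condition on any history up to time $n$ with $U_n(\theta)\le u$. Choose an integer $m$ with $m\eta^2>8e^{4u}/\underline\phi^2$, and let $\tau$ be the $m$th informative time after $n$. For $K>n$, put

$$
G_K=\{\tau\le K,\ \text{and } d_k^i(\theta^*)<\eta\text{ for all }i\text{ and }n<k\le\tau\}.
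$$

On $G_K$, the triangle inequality gives $\sum_{k>n}\sum_id_k^i(\theta)^2\ge m\eta^2$.

Under $\mathbb P_\theta$, the supermartingale maximal inequality shows that $\sup_{k\ge n}U_k(\theta)>4u$ has probability at most $1/4$. Markov's inequality shows that the sum in (11) exceeds $8/\underline\phi^2$ with probability at most $1/4$. Outside these two events, $G_K$ cannot occur. Thus $\mathbb P_\theta(G_K^c)\ge1/2$.

The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_*$ over the times $n<k\le\tau\wedge K$ has at most $mN$ factors from informative pairs. All its other factors equal one. By common support, there is $\ell\ge1$ such that, at every pair $(i,x)$, a factor exceeds $\ell$ with $\mathbb P_\theta$-probability at most $1/(4mN)$. The whole ratio therefore exceeds $\ell^{mN}$ with $\mathbb P_\theta$-probability at most $1/4$. Since $G_K\in\mathcal F_{\tau\wedge K}$, a change of measure gives

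$$
\mathbb P_*(G_K^c)\ge\ell^{-mN}/4.
$$

The events $G_K$ increase with $K$. By admissibility, $\tau<\infty$ almost surely under $\mathbb P_*$, so their union contains $A_n^c$ up to a null set. We conclude that

$$
\mathbb P_*(A_n|\mathcal F_n)\ge\ell^{-mN}/4\quad\text{on }\{U_n(\theta)\le u\}.
$$

This bound does not depend on $n$, so $U_n(\theta)>u$ eventually. As $u$ is arbitrary, $U_n(\theta)\to\infty$, which proves (13).

**(Step 3).** In case (c), we show that neighboring estimates merge. All limits below hold $\mathbb P_*$-almost surely.

Let $u_k$ and $\hat u_k$ be the vectors with entries $1/\pi_k^i(\theta^*)$ and $1/\hat\pi_k^i(\theta^*)$. Both sequences are bounded, because $U_k(\theta^*)$ converges and $\phi_k^i\ge\underline\phi$. The vectors $s_k=P_ku_{k-1}-\hat u_k$ are nonnegative, and

$$
\sum_k\mathbb E_*[\phi_k^\top s_k]=\sum_k\mathbb E_*[U_{k-1}(\theta^*)-U_k(\theta^*)]\le U_0(\theta^*).
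$$

Thus $s_k\to0$. Together with (12), this gives $u_k=P_ku_{k-1}+o(1)$. Writing $\operatorname{osc}u=\max_iu^i-\min_iu^i$, we get

$$
\operatorname{osc}u_{k+B}\le(1-\underline\phi)\operatorname{osc}u_k+o(1).
$$

Hence all entries of $u_k$ and $\hat u_k$ tend to the same limit, namely $\lim_kU_k(\theta^*)\in[1,\infty)$.

Evaluating (2) at $\theta^*$ now shows that $C(\omega)\to0$ at every sensor. By (5) and Pinsker's inequality, each estimate in its profile eventually receives weight at least $\alpha_0/2$. By (3) and Pinsker's inequality again,

$$
\max_{i,j:\,P_k[i,j]>0}\|\hat\pi_k^i-\pi_{k-1}^j\|_{TV}\to0.
$$

**(Step 4).** We extend (13) to every sensor. In cases (b) and (c), with $\lambda=1$ in the latter,

$$
\hat\pi_k^i(\theta)\ge\lambda\pi_{k-1}^j(\theta)-o(1)\quad\text{whenever }P_k[i,j]>0. \tag{14}
$$

Let $E_n$ be the event that all likelihood ratios of all readings at times $n+1,\dots,n+B$ are at most $\ell'$. For a large enough constant $\ell'$, we have $\mathbb P_*(E_n|\mathcal F_n)\ge1/2$ for every $n$. On $E_n$, each of these updates satisfies $\pi_k^i(\theta)\ge\hat\pi_k^i(\theta)/\ell'$.

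Fix $\varepsilon>0$, and suppose $\max_j\pi_n^j(\theta)\ge\varepsilon$ infinitely often. The conditional Borel–Cantelli lemma, applied along each residue class modulo $B$, shows that $E_n$ almost surely occurs at infinitely many of these times. At such times, following (14) along paths of length $B$ gives

$$
\min_i\pi_{n+B}^i(\theta)\ge\varepsilon(\lambda/\ell')^B-o(1).
$$

This contradicts (13), and proves cases (b) and (c).

In case (a), the common fused estimate $\mu_{n+1}$ is $\mathcal F_n$-measurable. If $\mu_{n+1}(\theta)\ge\varepsilon$ infinitely often, the same argument gives $\min_i\pi_{n+1}^i(\theta)\ge\varepsilon/\ell'$ infinitely often, again contradicting (13). Hence $\mu_n(\theta^*)\to1$, and (12) completes the proof. □

**Theorem V.3** (Exact Consistency Conditions)**.** *A regular trust rule is universally consistent if and only if it satisfies the budget (5) at every profile.*

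*For an arbitrary regular fusion rule $F$, the following are equivalent.*

(i) *$F$ satisfies the floor (4) at every profile.*

(ii) *$F$ is uniformly consistent in every admissible system with $P_k=\mathbf1\mathbf1^\top/N$.*

(iii) *For every $\lambda\in(0,1)$, the rule $(1-\lambda)F(\nu)+\lambda\sum_jv_j\rho_j$ is universally consistent.*

*Proof.* The first claim follows from Lemma IV.1, Theorem V.1 and Theorem V.2(c).

Condition (i) implies (ii) by Theorem V.2(a). It implies (iii) by Theorem V.2(b), since the arithmetic mean dominates the harmonic mean. If (i) fails, Theorem V.1 refutes (ii). For small $\lambda$, the mixture in (iii) is regular and still violates the floor, so Theorem V.1 also refutes (iii). □

*Remark 2.* The function $C$ is concave, so the weights satisfying (5) form a convex set containing $v$. A sensor may compute weights on its neighbors by any heuristic and then move them toward $v$ until (5) holds. By Theorem V.2(c), the resulting algorithm is universally consistent. It needs no additional communication.

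## VI. Examples

We first apply the criterion to a rule of the kind suggested in [1].

**Corollary VI.1.** *Let $\beta\ge0$, $\bar\rho=\sum_jv_j\rho_j$ and $d_j=\|\rho_j-\bar\rho\|_{TV}$. The trust rule*

$$
\omega_j\propto\frac{v_j}{1+\beta d_j}
$$

*is universally consistent if and only if $\beta\le2$.*

*Proof.* The rule is regular. Put $f(d)=-\log(1+\beta d)$ and $\bar d=\sum_j\omega_jd_j$. Normalization gives $\omega_j/v_j=(1+\beta\bar d)/(1+\beta d_j)$. Since $f''\le\beta^2$ on $[0,1]$,

$$
D(\omega\|v)=\sum_j\omega_jf(d_j)-f(\bar d)\le\frac{\beta^2}2\sum_j\omega_j(d_j-\bar d)^2. \tag{15}
$$

The last sum cannot decrease when $\bar d$ is replaced by $\|r_\omega-\bar\rho\|_{TV}$. The triangle inequality, Pinsker's inequality and (3) then bound it by

$$
\sum_j\omega_j\|\rho_j-r_\omega\|_{TV}^2\le C(\omega)/2.
$$

Thus $D(\omega\|v)\le\beta^2C(\omega)/4$, and the budget holds for $\beta\le2$.

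For $\beta>2$, choose $\alpha>0$ with $\beta(1-2\alpha)>2$. Give nominal weights $1-\alpha$ and $\alpha$ to the estimates $(\frac12,\frac12)$ and $(\frac12+t,\frac12-t)$. Their disparities are $\alpha t$ and $(1-\alpha)t$. As $t\downarrow0$, expanding (2) and the equality in (15) gives

$$
C(\omega)=2\alpha(1-\alpha)t^2+o(t^2),\qquad
D(\omega\|v)=\tfrac12\beta^2(1-2\alpha)^2\alpha(1-\alpha)t^2+o(t^2).
$$

The budget therefore fails for small $t$. □

These weights always stay within a factor $1+\beta$ of the nominal weights, and they approach the nominal weights as the estimates approach agreement. Even together, those two properties do not ensure consistency.

The budget also limits how strongly a distant outlier can be discounted.

**Corollary VI.2.** *Let $\pi\ne\sigma$ and $0<\alpha<1$. Suppose a universally consistent regular trust rule gives weight $w$ to $\sigma$ at the profile $(1-\alpha)\delta_\pi+\alpha\delta_\sigma$. Then*

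$$
wD(\pi\|\sigma)\ge w\log\frac w\alpha+(1-w)\log\frac{1-w}{1-\alpha}. \tag{16}
$$

*In particular, $w>0$. For fixed $\alpha$, as $D(\pi\|\sigma)\to\infty$,*

$$
w\ge\frac{-\log(1-\alpha)-o(1)}{D(\pi\|\sigma)}.
$$

*The constant is optimal among weights satisfying (5).*

*Proof.* Jensen's inequality gives $C(\omega)=-\log\mathbb E_\pi(\sigma/\pi)^w\le wD(\pi\|\sigma)$, so (5) implies (16). The right side of (16) tends to $-\log(1-\alpha)$ as $w\to0$, which gives the next two claims.

For optimality, take $\pi=(1-e^{-K},e^{-K})$ and let $\sigma$ be its reversal, so that $D(\pi\|\sigma)\sim K$. With $w=c/K$, we have $C(\omega)\to c$ and $D(\omega\|v)\to-\log(1-\alpha)$. Hence (5) holds for large $K$ whenever $c>-\log(1-\alpha)$. □

Outright rejection also fails outside the WEP family. A regular fusion rule that returns $\pi$ at this profile violates (4) in every cell where $\sigma>\pi$. Theorem V.1 therefore applies, for instance, to normalized cellwise trimmed means with a positive trimming fraction.

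Finally, the mixture in Theorem V.3(iii) cannot be omitted for general rules.

**Example VI.3.** Let $j^*$ maximize $v_j$, and put $s=\min\{1,(6v_{j^*}-3)_+\}$ and $\sigma=s\rho_{j^*}+(1-s)\bar\rho$. Ties do not matter, because they force $s=0$. Set $F(\delta_\rho)=\rho$. For $J\ge2$, write $H=H(\nu)$ and define

$$
F(\nu)=H+\Big(1-\sum_\theta H(\theta)\Big)\frac{(\sigma-H)_+}{\sum_\theta(\sigma(\theta)-H(\theta))_+}.
$$

The denominator is at least $1-\sum_\theta H(\theta)>0$. Thus $H\le F\le\max(H,\sigma)\le\max_j\rho_j$. The rule satisfies the floor and is regular with $\kappa=1$.

Take $\Theta=\{0,1,2\}$, $\theta^*=0$, and two static sensors with uniform priors and self-weights $2/3$. Sensor $i\in\{1,2\}$ has a binary reading, equal to $1$ with probability $\xi$ if $\theta=i$ and $1-\xi$ otherwise. Here $\sigma$ is the sensor's own estimate, so $\hat\pi_{k+1}^i\le\frac32\pi_k^i$.

Let $y_k^i=\hat\pi_k^i(i)$, and let $L_k^i$ be the likelihood ratio of cell $i$ to cell $0$ for the reading of sensor $i$. While $y_k^i\le1/3$, we have $y_{k+1}^i\le\frac94L_k^iy_k^i$. For small $\xi$, $\mathbb E_*\log L_k^i<-\log100$. A random walk with negative drift stays nonpositive forever with positive probability. So, with positive probability, $\prod_{t\le k}L_t^i\le100^{-k}$ for all $k$ and both $i$.

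On that event, $y_k^i\le\frac13\,40^{1-k}$. Fusion never increases $\max_i\pi^i(0)$, and an update multiplies $\hat\pi_k^i(0)$ by at most $(1-y_k^i)^{-1}$. Therefore

$$
\sup_{i,k}\pi_k^i(0)\le\frac13\prod_{k\ge1}\Big(1-\frac{40^{1-k}}3\Big)^{-1}<0.6,
$$

and the rule is not universally consistent.

## VII. Conclusion and Future Work

For regular WEP trust rules, the consistency guarantee of [1] extends to all admissible systems exactly when $D(\omega\|v)\le C(\omega)$. No other regular fusion rule can avoid the underlying harmonic floor, because mobile sensors can repeat any violation of it indefinitely.

The counterexample is built for the given rule. It uses feedback motion and may need many sensors, cells and locations. We have not determined the exact criterion for static sensors or for a fixed number of sensors, where more rules may be consistent. The lower bound also does not cover algorithms that keep a separate private posterior, such as the min-rule of [11].
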